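\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JE}{\mathsf{JE}_{\CS}}
\newcommand{\JEM}{\mathsf{JEM}_{\CS}}
\newcommand{\modE}{\mathsf{E}}
\newcommand{\modM}{\mathsf{EM}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\m}{\mathsf{m}}

\title{Short proofs of realization\\ for the modal logics $\modE$ and $\modM$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rohani and Studer proved that the non-normal modal logics $\modE$ and $\modM$ are realized by the justification logics $\JE$ and $\JEM$ whenever the constant specification $\CS$ is axiomatically appropriate and schematic. We give short constructive proofs that use neither sequent calculi nor substitutions. They apply to every axiomatically appropriate $\CS$, schematic or not.
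\end{abstract}

\section{Introduction}

In justification logic~\cite{AF,KS}, a modal statement comes with a term that records why it holds. The connection to ordinary modal logic is made by realization theorems, which say that the boxes of a modal theorem can be filled with terms so that the result is again a theorem. The first of these, for $\mathsf{S4}$ and the Logic of Proofs, is due to Artemov~\cite{Art}, who extracted the terms from a cut-free sequent proof. Other methods use canonical models~\cite{Fit}, nested sequents~\cite{GK}, or a reduction to the logic~$\mathsf{K}$~\cite{Kus}.

With deontic applications in mind, Rohani and Studer~\cite{RS} introduced justification logics $\JE$ and $\JEM$ and showed that they realize the non-normal modal logics $\modE$ and $\modM$. Their proof, the only one we know of, adapts Artemov's procedure. It starts from a cut-free sequent proof and sorts the occurrences of $\Box$ into families. For $\modE$, whose rule does not respect polarities, the families are further merged into equivalence classes. The boxes are then filled with sums of provisional variables, and these variables are eliminated one at a time by substitution throughout the proof.

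The substitutions are needed because terms are used before they are known. They come at a price: what has already been derived must remain derivable after each of them. This is why~\cite{RS} requires the constant specification to be \emph{schematic}, meaning that constants justify entire axiom schemes.

Here we construct every term before it is used. For $\modE$, suppose that a translation $r$ turns the first $n-1$ lines of a Hilbert derivation into theorems of $\JE$. Take one term $\lambda$ that proves all these theorems, and define a new translation by
\[
r'(\Box B) := [\e(\lambda)]\,r(B),
\]
keeping the \emph{old} translation under the box. Then $r'$ works for the first $n$ lines, and induction on $n$ finishes the proof. For $\modM$, the theorem also asks that negative boxes receive distinct variables. We therefore work on the formula itself and fill its positive boxes from the inside out, guided by a short truth-table argument.

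Neither proof involves cut elimination, families, provisional variables, or substitutions. The only facts about the justification logics that we need beyond their axioms are propositional reasoning and Internalization, whose proof we include. As a result, both realization theorems hold for every axiomatically appropriate constant specification. We do not revisit the semantic results of~\cite{RS}.

Some ingredients have precedents. Kuznets~\cite{Kuz} stratified the boxes of cut-free proofs by depth in order to realize $\mathsf{K}$ and $\mathsf{D}$ without self-reference. Our terms are stratified in the same way, and this is the closest earlier idea. Wang~\cite{Wang} studied the realization of Hilbert derivations for $\mathsf{S4}$, where it requires them to be non-circular. Our Lemma~\ref{l:step} is a form of the known one-step analysis of monotone modal logic, see~\cite{Var,SP}. The ways in which axioms {\bf je} and {\bf jm} simulate the modal rules are taken from~\cite{RS}.

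\section{Justification logic}

We recall the two systems of~\cite{RS}. Each has \emph{proof terms} $\lambda,\kappa$ and \emph{justification terms} $s,t$, formed from proof constants $\alpha_i$, proof variables $\xi_i$, and justification variables $x_i$:
\[
\begin{array}{lll}
\JE: & \lambda ::= \alpha_i \mid \xi_i \mid \lambda\cdot\lambda \mid \lambda+\lambda \mid {!\lambda}, & t ::= \e(\lambda);\\[2pt]
\JEM: & \lambda ::= \alpha_i \mid \xi_i \mid \lambda\cdot\lambda \mid {!\lambda}, & t ::= x_i \mid t+t \mid \m(\lambda,t).
\end{array}
\]
With $P$ ranging over atomic propositions, the formulas are
\[
F ::= P \mid \bot \mid F\to F \mid \lambda:F \mid [t]F .
\]
The other connectives are the usual abbreviations. Both systems have a complete set of axiom schemes for classical propositional logic, together with
\[
\begin{array}{ll}
\textbf{j} & \lambda:(F\to G)\to(\kappa:F\to \lambda\cdot\kappa:G),\\
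\textbf{jt} & \lambda:F\to F,\\
\textbf{j4} & \lambda:F\to{!\lambda}:\lambda:F.
\end{array}
\]
The remaining axioms of $\JE$ are
\[
\begin{array}{ll}
\textbf{j+}_1 & (\lambda:F\lor\kappa:F)\to(\lambda+\kappa):F,\\
\textbf{je} & (\lambda:(F\to G)\land\lambda:(G\to F))\to([\e(\lambda)]F\to[\e(\lambda)]G),\\
\textbf{je+} & ([\e(\lambda)]F\lor[\e(\kappa)]F)\to[\e(\lambda+\kappa)]F,
\end{array}
\]
and those of $\JEM$ are
\[
\begin{array}{ll}
\textbf{jm} & \lambda:(F\to G)\to([t]F\to[\m(\lambda,t)]G),\\
\textbf{j+}_2 & ([t]F\lor[s]F)\to[t+s]F.
\end{array}
\]

\begin{definition}[Constant specification]
A \emph{constant specification} $\CS$ is a set of pairs $(\alpha,F)$, each consisting of a proof constant and an axiom of the system at hand. It is \emph{axiomatically appropriate} if every axiom occurs in some pair.
\end{definition}

The rules of both systems are modus ponens and \emph{axiom necessitation}, which yields $\alpha:F$ for $(\alpha,F)\in\CS$. A bare $\vdash$ denotes derivability in the justification logic under discussion. The following lemma goes back to Artemov~\cite{Art}.

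\begin{lemma}[Internalization]\label{l:int}
Let $\CS$ be axiomatically appropriate. In both $\JE$ and $\JEM$, if\/ $\vdash F$, then $\vdash\lambda:F$ for some proof term $\lambda$.
\end{lemma}

\begin{proof}
We use induction on the derivation. An axiom has a constant by assumption. For a formula $\alpha:G$ obtained by axiom necessitation, {\bf j4} gives $\vdash{!\alpha}:\alpha:G$. If $F$ is obtained from $G\to F$ and $G$, which have terms $\lambda$ and $\kappa$, then {\bf j} gives $\vdash\lambda\cdot\kappa:F$.
\end{proof}

\section{Realization}

Modal formulas are built from atomic propositions and $\bot$ by $\to$ and $\Box$. In any of our languages, a \emph{valuation} is a map from formulas to $\{0,1\}$ that obeys the truth tables of $\bot$ and $\to$. Its values on atomic propositions and on formulas $\Box B$, $\lambda:F$, and $[t]F$ can be chosen freely. \emph{Tautology} and \emph{tautological consequence} refer to these valuations. The theorems of $\JE$ and of $\JEM$ are closed under tautological consequence.

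The logics $\modE$ and $\modM$ have all tautologies as axioms. Their rules are modus ponens and, respectively,
\[
\frac{B\to C\qquad C\to B}{\Box B\to\Box C}\ (\textbf{RE})
\qquad\text{and}\qquad
\frac{B\to C}{\Box B\to\Box C}\ (\textbf{RM}).
\]

\begin{definition}[Realization]
A \emph{realization} is a map $r$ that sends each modal formula $A$ to a formula obtained from $A$ by replacing every occurrence of $\Box$ with some $[t]$. Different occurrences may receive different justification terms.
\end{definition}

\begin{remark}\label{r:seq}
The theorems of~\cite{RS} assume that the sequent $\supset A$ is derivable in a cut-free calculus, $\mathsf{GE}$ or $\mathsf{GM}$. This implies our assumption, $\modE\vdash A$ or $\modM\vdash A$. Indeed, read $\Gamma\supset\Delta$ as $\bigwedge\Gamma\to\bigvee\Delta$. Initial sequents become tautologies, propositional and structural rules become tautological inferences, and the modal rules become ({\bf RE}) and ({\bf RM}). We never use the converse implication, which is the completeness of the cut-free calculi.
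\end{remark}

As usual, \emph{constructive} means that $r(A)$ and a derivation of it can be computed from a derivation of $A$, given a way to find a constant for each axiom.

\subsection{Realization of the modal logic $\modE$ in $\JE$}

Call a realization $r$ \emph{Boolean} if $r(B\to C)=r(B)\to r(C)$ for all $B$ and $C$. A Boolean realization sends tautologies to tautologies, because $v\circ r$ is a valuation whenever $v$ is.

\begin{theorem}[Constructive realization of $\modE$]\label{t:E}
Let $\CS$ be axiomatically appropriate. There is a realization $r$ such that, for every modal formula $A$,
\[
\modE\vdash A\quad\text{implies}\quad\JE\vdash r(A).
\]
\end{theorem}

\begin{proof}
The value $r(A)$ can be chosen separately for each $A$. So it suffices to show that for every $\modE$-derivation $F_1,\dots,F_n$ there is a Boolean realization $r$ with $\vdash r(F_i)$ for all $i\le n$. We use induction on $n$. For $n=0$, replace every $\Box$ with $[\e(\alpha_0)]$.

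Let $n>0$, and let $r$ be a Boolean realization that works for $F_1,\dots,F_{n-1}$. Lemma~\ref{l:int} gives a proof term for each of $r(F_1),\dots,r(F_{n-1})$. Let $\lambda$ be the sum of these terms, or $\alpha_0$ if $n=1$. By $\textbf{j+}_1$,
\begin{equation}\label{eq:all}
\vdash\lambda:r(F_j)\quad\text{for all } j<n.
\end{equation}
Let $r'$ be the Boolean realization determined by
\[
r'(\Box B):=[\e(\lambda)]\,r(B)\quad\text{for all } B.
\]
We check $\vdash r'(F_i)$ for $i=1,\dots,n$ in turn.
\begin{enumerate}
\item If $F_i$ is a tautology, then so is $r'(F_i)$.
\item If $F_i$ follows from two earlier lines by modus ponens, then $r'(F_i)$ follows from their images under $r'$ by modus ponens.
\item If $F_i$ is $\Box B\to\Box C$, obtained by ({\bf RE}), then $B\to C$ and $C\to B$ are among $F_1,\dots,F_{n-1}$. By~\eqref{eq:all},
\[
\vdash\lambda:(r(B)\to r(C))\quad\text{and}\quad\vdash\lambda:(r(C)\to r(B)).
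\]
Axiom {\bf je} yields $\vdash[\e(\lambda)]r(B)\to[\e(\lambda)]r(C)$, and this formula is $r'(F_i)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Realization of the modal logic $\modM$ in $\JEM$}

An occurrence of a subformula in $A$ is \emph{negative} if it lies in the antecedents of an odd number of implications, and \emph{positive} otherwise. Its \emph{level} is the number of $\Box$-operators in whose scope it lies. By a \emph{box of $A$} we mean an occurrence of a subformula $\Box B$.

\begin{definition}[Normal realization]
A realization $r$ is \emph{normal} if, for each $A$, the negative boxes of $A$ receive pairwise distinct justification variables in $r(A)$.
\end{definition}

A normal realization treats different occurrences of the same formula differently. The next lemma says which implications between them are enough to recover a theorem.

\begin{lemma}\label{l:step}
Suppose $\modM\vdash F$. Let $\Box B_1,\dots,\Box B_k$ be the negative and $\Box C_1,\dots,\Box C_l$ the positive boxes of $F$ of level $0$. Let $F'$ result from replacing them with arbitrary formulas $X_1,\dots,X_k$ and $Y_1,\dots,Y_l$, all from one of our languages. Then $F'$ is a tautological consequence of
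\[
\{\,X_i\to Y_j \mid \modM\vdash B_i\to C_j\,\}.
\]
\end{lemma}

\begin{proof}
Let the valuation $v$ satisfy these implications. Define a valuation $w$ of modal formulas by $w(P):=v(P)$ and
\[
w(\Box D)=1\quad\text{iff}\quad v(X_i)=1\text{ and }\modM\vdash B_i\to D\text{ for some } i.
\]
If $\modM\vdash D\to D'$, then $w(\Box D\to\Box D')=1$, since provable implication is transitive. Hence $w$ satisfies every line of every $\modM$-derivation, and so $w(F)=1$.

We have $v(X_i)\le w(\Box B_i)$ because $\modM\vdash B_i\to B_i$, and $v(Y_j)\ge w(\Box C_j)$ by the assumption on $v$. In passing from $F$ under $w$ to $F'$ under $v$, truth values can thus only fall at negative positions and only rise at positive ones. Implication is antitone in its first argument and monotone in its second, so $v(F')\ge w(F)=1$.
\end{proof}

\begin{theorem}[Constructive normal realization of $\modM$]\label{t:M}
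Let $\CS$ be axiomatically appropriate. There is a normal realization $r$ such that, for every modal formula $A$,
\[
\modM\vdash A\quad\text{implies}\quad\JEM\vdash r(A).
\]
\end{theorem}

\begin{proof}
Fix a formula $A$ and give its negative boxes distinct variables. For an occurrence $D$ in $A$ all of whose boxes have received terms, write $D^*$ for the resulting formula. A \emph{link} is a pair $(\Box B,\Box C)$ of a negative and a positive box of $A$ of the same level such that $\modM\vdash B\to C$. We give terms to the positive boxes in order of decreasing level, ensuring that
\begin{equation}\label{eq:link}
\vdash(\Box B)^*\to(\Box C)^*\quad\text{for every link }(\Box B,\Box C).
\end{equation}

Let $\Box C$ be a positive box of level $d$, and suppose that all greater levels have been treated. Let $(\Box B_1,\Box C),\dots,(\Box B_k,\Box C)$ be its links, and let $x_i$ be the variable of $\Box B_i$. The boxes of level $0$ in $B_i\to C$ have level $d+1$ in $A$. They have the same polarity in both formulas, because $B_i$ is negative and $C$ is positive in $A$. By Lemma~\ref{l:step}, the formula $B_i^*\to C^*$ is therefore a tautological consequence of the implications~\eqref{eq:link} for the links of level $d+1$, if there are any. So it is provable, and Lemma~\ref{l:int} gives $\lambda_i$ with $\vdash\lambda_i:(B_i^*\to C^*)$. Give $\Box C$ the term
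\[
t:=\m(\lambda_1,x_1)+\dots+\m(\lambda_k,x_k),
\]
or a fresh variable if $k=0$. By {\bf jm} and $\textbf{j+}_2$ we have $\vdash[x_i]B_i^*\to[t]C^*$ for each~$i$, as~\eqref{eq:link} requires.

When all boxes have terms, set $r(A):=A^*$. If $\modM\vdash A$, then by Lemma~\ref{l:step} the formula $A^*$ is a tautological consequence of the implications~\eqref{eq:link} for the links of level $0$. Hence $\vdash r(A)$.

For constructivity we must be able to find the links, that is, to decide $\modM$. Apply Lemma~\ref{l:step} with $F'=F$. Together with ({\bf RM}), it shows that $\modM\vdash F$ iff $F$ is a tautological consequence of those $\Box B_i\to\Box C_j$ for which $\modM\vdash B_i\to C_j$. Each $B_i\to C_j$ has smaller modal depth than $F$, so this is a recursive decision procedure.
\end{proof}

\begin{remark}
The remaining assumption on $\CS$ cannot simply be dropped from either theorem. Let $\CS=\emptyset$ and fix an atomic proposition $P$. Take a valuation that makes every $\lambda:F$ false and makes $[t]F$ true exactly when $F$ is $P$. It satisfies all axioms, hence all theorems. But it falsifies every formula $[s]P\to[t]\neg\neg P$, although $\Box P\to\Box\neg\neg P$ is a theorem of $\modE$ and of $\modM$.
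\end{remark}

\section{Conclusion}

By Remark~\ref{r:seq}, Theorems~\ref{t:E} and~\ref{t:M} contain the two realization theorems of Rohani and Studer, including constructivity and, for $\modM$, normality. They also show that an axiomatically appropriate constant specification need not be schematic for these results to hold.

Both proofs rest on the fact that ({\bf RE}) and ({\bf RM}) put exactly one box on each side of an implication. The terms at one level can therefore be built from finished formulas of the next level. Axioms such as $\Box A\to A$ and $\Box A\to\Box\Box A$ relate different levels, and our arguments do not cover them.

\appendix

\section{Examples of realization}

\begin{example}
Let $B$ be $P\land Q$ and let $C$ be $Q\land P$. Consider the $\modE$-derivation
\[
B\to C,\quad C\to B,\quad \Box B\to\Box C,\quad \Box C\to\Box B,\quad \Box\Box B\to\Box\Box C.
\]
At stage $n=4$, the proof of Theorem~\ref{t:E} produces a term $\lambda$ that proves, among other things, the first two lines. The third and fourth lines are realized as
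\[
[\e(\lambda)]B\to[\e(\lambda)]C\quad\text{and}\quad[\e(\lambda)]C\to[\e(\lambda)]B.
\]
Stage $n=5$ produces a term $\kappa$ that proves both of these formulas, and the last line becomes
\[
[\e(\kappa)][\e(\lambda)]B\to[\e(\kappa)][\e(\lambda)]C.
\]
The third line is now realized afresh, as $[\e(\kappa)]B\to[\e(\kappa)]C$. This is provable because $\kappa$ also proves the first two lines.
\end{example}

\begin{example}
Consider the $\modM$-theorem $\Box(\Box P\lor\Box Q)\to\Box\Box(P\lor Q)$. Give its negative boxes the variables $z,x,y$, from left to right. At level $1$, the box $\Box(P\lor Q)$ is linked with $\Box P$ and with $\Box Q$. It receives $t=\m(\lambda_1,x)+\m(\lambda_2,y)$, where $\lambda_1$ proves $P\to P\lor Q$ and $\lambda_2$ proves $Q\to P\lor Q$. The implications for these two links tautologically imply
\[
[x]P\lor[y]Q\to[t](P\lor Q),
\]
so this formula has a proof term $\kappa$. The single link of level $0$ now gives
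\[
[z]([x]P\lor[y]Q)\to[\m(\kappa,z)][t](P\lor Q).
\]
\end{example}

\end{document}
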